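# How Much Can Decomposed Feedback Change the Regret of GP-UCB?

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an objective is a sum of Gaussian processes, a learner may be able to observe every summand. Wang et al. proved that this *decomposed feedback* lowers the posterior variance, and proposed the D-GPUCB algorithm to exploit it. We determine how far apart the Bayesian regrets of D-GPUCB and GP-UCB can be on the same prior. If either algorithm has regret $\tilde O(t^a)$ at all times $t\le T$, then the other, run with confidence intervals narrower by a constant factor, has regret $\tilde O(T^{\psi(a)})$, where
$$\psi(a)=\max\Big\{\frac1{2-a},\ \frac{1+2a}{2+2a}\Big\}.$$
Two-component examples attain this exponent for every $a\in[0,1)$ and in both directions. For instance, decomposed feedback can turn regret $T^{2/3}$ into $\sqrt T$, and it can also turn $\sqrt T$ into $T^{2/3}$. The constant factor is necessary: with identical tuning, either algorithm can have polylogarithmic regret while the other has linear regret.

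**Keywords:** Decomposed feedback · D-GPUCB · Regret lower bounds

## 1 Introduction

Outcomes that we wish to optimize are often totals over groups. A health agency choosing a vaccination policy cares about the total number of infections, but it also receives a count for each age group. Such counts improve its predictions. It is less clear how much they improve its decisions, because better predictions change which policies are tried, and therefore which data are collected.

Wang, Wilder, Suen, Dilkina and Tambe [1] studied this setting by modeling each group with its own Gaussian process (GP). They proved that, at any given sample points, observing the groups gives a posterior variance no larger than observing the total. Combining this posterior with the GP-UCB rule [2] gives their algorithm D-GPUCB, which reduced regret by 10–20% in their experiments. They offer the variance inequality as a reason to expect such gains. Their regret bound, however, does not compare the actual regrets of the two algorithms.

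In this paper, we make that comparison. Our first contribution is a lower bound, valid for every prior, on the regret of either algorithm in terms of the regret of the other (Theorem 1). It limits what any future analysis of D-GPUCB can establish. Our second contribution is a family of examples that attain the bound at every polynomial rate (Theorem 2). They show that the largest loss from decomposed feedback has the same exponent as the largest gain. Finally, the lower bound needs the two confidence widths to differ by a constant factor, and we prove that with equal widths the gap can be exponential (Theorem 3).

### 1.1 Additional Related Works

Observing intermediate quantities is the basis of composite Bayesian optimization [3]. Regret bounds are known for cascades [4], structured measurements [5] and paired auxiliary observations [6]. Apart from [1], the closest work is by Ye et al. [7], who give conditions under which intermediate observations leave the posterior of the objective unchanged. Lower bounds for kernel bandits [8], and for GP-UCB itself [9], concern the worst case over a function class. We know of no earlier sharp comparison between the regrets of an optimistic algorithm under two kinds of feedback on the same prior.

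Extra observations cannot hurt an optimal policy [10], but they can hurt in other settings, such as selfish routing [11]. Optimistic algorithms are known to neglect actions that are informative but visibly suboptimal [12,13]. Our examples build on this weakness: we use the feedback to control whether such actions are tried. Our comparison uses the determinant argument of [2], in the spirit of the comparison between greedy and optimal subspaces in [14]. One step in Theorem 3 averages a gap-dependent bound over the prior, as in [15].

## 2 Preliminaries

### 2.1 Linear Decomposition and Feedback

Let $\mathcal X$ be finite and let $f=\sum_{j=1}^J f_j$, where the $f_j$ are independent GPs with known means and kernels. We assume $\operatorname{Var}f(x)\le1$ for all $x$.

In round $t$ the learner plays $x_t$. With *decomposed feedback* it observes $y_{j,t}=f_j(x_t)+\epsilon_{j,t}$ for every $j$, where the noises are independent $N(0,1/J)$. With *total feedback* it observes only $y_t=\sum_jy_{j,t}$, whose noise has variance one. This covers the model of [1] with unit weights and unit noise, after division by $\sqrt J$.

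Write $f^*=\max_xf(x)$ and $\Delta(x)=f^*-f(x)$. The Bayesian regret is $R_t=\mathbb E\sum_{i\le t}\Delta(x_i)$.

### 2.2 GP-UCB and D-GPUCB

Let $\mu_t$ and $\sigma_t$ be the posterior mean and standard deviation after $t$ rounds. Both algorithms play a maximizer of the *index*
$$U_t(x)=\mu_{t-1}(x)+b_t\sigma_{t-1}(x),\qquad b_t=c\sqrt{\beta_t},\qquad \beta_t=2\log\frac{|\mathcal X|t^2\pi^2}{6\delta}.$$
GP-UCB conditions on total feedback and D-GPUCB on decomposed feedback. We call $c\ge1$ the *exploration factor*. The theorems of [1,2] use $c=1$. For a horizon $T\ge2$ we set $\delta=T^{-2}$, although our examples work for every $\delta\in[T^{-2},1)$.

By the Gaussian tail bound, each $x$ satisfies
$$|f(x)-\mu_{t-1}(x)|\le\sqrt{\beta_t}\,\sigma_{t-1}(x)\quad\text{for all }t \tag{1}$$
except with probability $\delta/|\mathcal X|$. Put $s_t=\sigma_{t-1}(x_t)$. If (1) holds for every $x$, then
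$$f^*\le U_t(x_t)\le f(x_t)+2b_ts_t. \tag{2}$$

The notation $\tilde O$ and $\tilde\Omega$ hides polynomial factors in $\log(|\mathcal X|T)$, the exploration factors and $1+\max_x|\mathbb Ef(x)|$. In our examples these are all $O(\log T)$.

## 3 Problem Statement

Let $A$ be one of the two algorithms and $B$ the other, with exploration factors $c_A$ and $c_B$. Suppose that $A$ has small regret on some prior. How large can the regret of $B$ be on that prior?

With $A$ equal to D-GPUCB, this asks for the largest gain from decomposed feedback. With $A$ equal to GP-UCB, it asks for the largest loss. The variance inequality of [1] settles neither question, since the two algorithms choose different sample points.

## 4 A Regret Comparison for Every Prior

We first show that a learner with small regret cannot often be uncertain about the actions it plays. All proofs are in the Appendix.

**Lemma 1.** *For any policy with either feedback, and any $n\ge1$,*
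$$\mathbb E\min_{t\le n}s_t\le\frac{7R_n}{n}+\frac3{\sqrt n},\qquad \mathbb E\sum_{t\le n}s_t^2\le15\,\mathbb E\sum_{t\le n}\Delta(x_t)^2+4+3\log n.$$

The next lemma relates two different runs. Set $\Lambda=J$ if $A$ is D-GPUCB and $\Lambda=1$ if $A$ is GP-UCB.

**Lemma 2.** *Let $s_t$ and $\sigma_n^A$ come from a run of $A$, and let $x'_t$ and $s'_t$ come from a run of $B$. Then*
$$\frac23\sum_{t\le T}(s'_t)^2\le\Lambda\sum_{t\le n}s_t^2+\sum_{t\le T}\sigma_n^A(x'_t)^2.$$

Together they give the main result of this section.

**Theorem 1.** *If $c_A\ge7c_B$, then for every prior and all $1\le n\le T$,*
$$R_T^B\le\tilde O\Big(\frac{T\,R_n^A}{n}+\frac T{\sqrt n}+\sqrt{\Lambda T\,(1+R_n^A)}\Big).$$

An optimistic learner stops playing an action only when its data show that the action is not much better than the alternatives. If the regret of $A$ is small, Lemma 1 says that these data contain little information. Lemma 2 then says that $B$ also has little to learn. However, $B$ may have to learn it from much weaker signals, which accounts for the last term.

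Taking $n=\lceil T^{1/(2-a)}\rceil$ for $a\ge1/2$, and $n=\lceil T^{1/(1+a)}\rceil$ for $a<1/2$, gives the following.

**Corollary 1.** *Fix $J$ and $a\in[0,1)$, and let $c_A\ge7c_B$. If $R_t^A=\tilde O(t^a)$ for all $t\le T$, then $R_T^B=\tilde O(T^{\psi(a)})$.*

| Regret of $A$ | $\tilde O(1)$ | $\tilde O(t^{1/4})$ | $\tilde O(t^{1/2})$ | $\tilde O(t^{3/4})$ |
|---|---|---|---|---|
| Largest regret of $B$, up to logarithms | $T^{1/2}$ | $T^{3/5}$ | $T^{2/3}$ | $T^{4/5}$ |

Read in reverse, this is a lower bound for D-GPUCB. If GP-UCB has regret $T^q$ with $q\ge2/3$, then D-GPUCB with sevenfold intervals admits no regret bound $\tilde O(t^a)$ with $a<2-1/q$.

## 5 Matching Examples

### 5.1 Informing One Learner but Not the Other

Our examples share one construction. Given a latent Gaussian variable $\theta$, we add a few suboptimal actions that reveal $\theta$ to one algorithm, the *insider*, and hide it from the other, the *outsider*.

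To make D-GPUCB the insider, we add *scouts*. These are actions that look attractive because each has its own large uncertainty. One component of a scout carries a weak signal about $\theta$. The other component masks that signal in the total.

To make GP-UCB the insider, we add *probes*, which look attractive for the same reason but carry an unmasked signal. We then add scouts for each probe's own uncertainty. D-GPUCB learns from the scouts that the probes are poor actions, so it never plays them. GP-UCB has to try the probes, and it learns $\theta$ by doing so.

### 5.2 Tightness of the Comparison

**Theorem 2.** *Let $A$ be either algorithm, and fix $a\in[0,1)$ and $c_A\ge1$. For all large $T$ there is a prior with $J=2$ and $|\mathcal X|=T^{O(1)}$ such that*
$$R_t^A=\tilde O(t^a)\ \text{ for all }t\le T,\qquad R_T^B=\tilde\Omega(T^{\psi(a)})\ \text{ for every fixed }c_B\ge1.$$

The case $c_B=c_A$ shows that the feedback alone causes the gap. The case $c_A\ge7c_B$ shows that Corollary 1 is tight.

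The prior has many slightly suboptimal actions, which are slow to rule out by playing them. The insider rules them out through scouts or probes, and the outsider cannot. The kernels have rank $\tilde O(T^{2\psi(a)-1})$, so the upper bound of [1] is $\tilde O(T^{\psi(a)})$ here. Thus D-GPUCB can meet its own upper bound on a prior where GP-UCB does polynomially better.

The factor $\Lambda$ is also necessary. The next result matches Theorem 1 with $n=T$.

**Proposition 1.** *Fix the exploration factors. For all large $T$ and $2\le J\le\sqrt T$, there is a prior on which D-GPUCB has regret $\tilde O(1)$ and GP-UCB has regret $\Omega(\sqrt{JT})$.*

### 5.3 Equal Confidence Widths

**Theorem 3.** *Let $A$ be either algorithm, and fix $c_A=c_B\ge1$. For all large $T$ there is a zero-mean prior with $J=2$ and $|\mathcal X|=T^{O(1)}$ such that*
$$R_T^A\le(\log T)^{O(1)},\qquad R_t^B\ge t-(\log T)^{O(1)}\ \text{ for all }t\le T.$$

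Here it is the insider that loses. The prior has many large families of poor actions, all with indices below $f^*$. Learning a few variables raises the posterior mean of one family enough to make its members look worth trying. They must then be ruled out one at a time.

With $c_A=c_B=1$, this prior satisfies the hypotheses of Theorem 2 of [1]. There is no conflict, because its information gain is linear in $T$.

## 6 Conclusions

Lower posterior variance does not order the regrets of GP-UCB and D-GPUCB. With a constant-factor change in confidence width, their regret exponents are related by the function $\psi$, which is sharp in both directions. Without that change, the gap can be exponential.

Our examples are constructed for each horizon, and they do not contradict the gains measured in [1]. Theorem 2 and Proposition 1 use a known nonzero prior mean, which D-GPUCB accepts as input. We leave open whether similar gaps occur for standard stationary kernels in fixed dimension, and what replaces $\psi$ for nonlinear decompositions.

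# Appendix

We use throughout that the posterior after adaptive sampling is given by the usual Gaussian formulas for the points actually sampled.

## A Proof of Theorem 1

*Proof of Lemma 1.* Write $\Delta_t=\Delta(x_t)$. For $t\ge2$, let $\bar y_{t-1}$, $\bar\Delta_{t-1}$ and $\bar\epsilon_{t-1}$ be the averages of the total observations, gaps and total noises over the first $t-1$ rounds. Then
$$f(x_t)-\bar y_{t-1}=-\Delta_t+\bar\Delta_{t-1}-\bar\epsilon_{t-1}. \tag{3}$$
Given the history, the left side is Gaussian with standard deviation $s_t$. Hence, for $2\le t\le n$,
$$\sqrt{2/\pi}\;\mathbb Es_t\le\mathbb E\Delta_t+\frac{R_n}{t-1}+\frac1{\sqrt{t-1}}.$$
If $n\ge2$, some $t\in(n/2,n]$ has $\mathbb E\Delta_t\le2R_n/n$, and this $t$ satisfies $t-1\ge n/3$. This gives the first claim, which is trivial for $n=1$.

Squaring (3) gives
$$\mathbb Es_t^2\le3\,\mathbb E\Delta_t^2+3\,\mathbb E\bar\Delta_{t-1}^2+\frac3{t-1}.$$
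Sum over $t$, and use $s_1\le1$ and Hardy's inequality $\sum_t\bar\Delta_t^2\le4\sum_t\Delta_t^2$. ∎

*Proof of Lemma 2.* Write $f_j(x)=\mathbb Ef_j(x)+\langle Z,\phi_j(x)\rangle$, where $Z$ is a standard Gaussian vector and the $\phi_j$ use disjoint coordinates. Let $\phi=\sum_j\phi_j$.

The posterior covariance of $Z$ after $n$ rounds of $A$ is $(I+G)^{-1}$ for some $G\succeq0$. By the matrix determinant lemma, $\log\det(I+G)$ equals $\sum_t\log(1+s_t^2)$ under total feedback. Under decomposed feedback it equals $\sum_{t,j}\log(1+J\sigma_{j,t-1}^2(x_t))$, where the component variances $\sigma_{j,t-1}^2(x_t)$ sum to $s_t^2$. In both cases it is at most $\Lambda\sum_ts_t^2$.

Let $H=\sum_{t\le T}\phi(x'_t)\phi(x'_t)^\top$. Let $\bar s_t\le1$ be the posterior standard deviation at $x'_t$ given only the totals at $x'_1,\dots,x'_{t-1}$. Observing components cannot increase the variance [1, Theorem 1], so $s'_t\le\bar s_t$. Since $\log(1+u)\ge2u/3$ on $[0,1]$,
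$$\frac23\sum_t(s'_t)^2\le\log\det(I+H)\le\log\det(I+G+H)\le\log\det(I+G)+\operatorname{tr}\big((I+G)^{-1}H\big).$$
The trace equals $\sum_t\sigma_n^A(x'_t)^2$. ∎

*Proof of Theorem 1.* Run both algorithms on the same $f$, and suppose that (1) holds for every action in both runs. For $t\le n$ and any $x$, the inequality $U_t^A(x)\le U_t^A(x_t)$ gives
$$(c_A-1)\sqrt{\beta_t}\,\sigma_{t-1}^A(x)\le\Delta(x)+(c_A+1)\sqrt{\beta_t}\,s_t.$$
Posterior variances do not increase with time. So, with $s_*=\min_{t\le n}s_t$,
$$\sigma_n^A(x)\le\frac{\Delta(x)}{6c_B\sqrt{\beta_1}}+2s_*.$$
Our choice of $\delta$ gives $\beta_T\le2\beta_1$, so (2) yields $\Delta(x'_t)\le2c_B\sqrt{2\beta_1}\,s'_t$. Therefore $\sigma_n^A(x'_t)\le s'_t/2+2s_*$, and
$$\sigma_n^A(x'_t)^2\le(s'_t)^2/2+8s_*^2.$$
Substituting into Lemma 2 and rearranging,
$$\sum_{t\le T}(s'_t)^2\le6\Lambda\sum_{t\le n}s_t^2+48Ts_*^2.$$
By (2) and Cauchy–Schwarz,
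$$\sum_{t\le T}\Delta(x'_t)\le2c_B\sqrt{\beta_T}\Big(\sqrt{6\Lambda T\textstyle\sum_{t\le n}s_t^2}+7Ts_*\Big). \tag{4}$$

The exceptional event has probability at most $2T^{-2}$, and $\mathbb E\max_x\Delta(x)^4=\tilde O(1)$. By Cauchy–Schwarz, this event contributes $\tilde O(1)$ both to $R_T^B$ and to $\mathbb E\sum_{t\le n}\Delta(x_t)^2$. Outside it, (2) gives $\Delta(x_t)\le2c_A\sqrt{\beta_T}$. Hence $\mathbb E\sum_{t\le n}\Delta(x_t)^2=\tilde O(1+R_n^A)$. Now take expectations in (4), and apply Jensen's inequality and Lemma 1. ∎

## B Scouts and Probes

Let $T$ be large, and put
$$\ell=\log T,\qquad\kappa=10\sqrt\ell,\qquad\rho=\ell^{-2},\qquad M=\lceil\rho^{-6}\rceil.$$
Fix an integer $K\ge10^6$. Each example has at most $T^{K/2}$ actions, which we pad to $|\mathcal X|=T^K$ with actions where every component is zero. Then
$$2K\ell\le\beta_t\le(2K+9)\ell\quad\text{and}\quad b_t\ge100\kappa\qquad\text{for }t\le T.$$
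Constants in $O(\cdot)$ may depend on $K$ and the exploration factors.

Each $f(x)$ will be a constant plus a linear form in independent standard normal variables. Each variable is *owned* by one component, and $f_j(x)$ consists of the terms owned by component $j$. Component 1 owns all constants and variables unless we say otherwise.

**Scouts for a variable $\xi$.** Take new variables $v,w_1,\dots,w_M$, owned by the component that does not own $\xi$. Add $M$ actions with values
$$\tfrac12w_k+\rho\big(\rho\xi+\sqrt{1-\rho^2}\,v\big),\qquad k\le M.$$
Define $\xi^\circ=\sqrt{1-\rho^2}\,\xi-\rho v$. It is standard normal and uncorrelated with the total at every scout, and $\operatorname{sd}(\xi-\xi^\circ)\le2\rho$.

**Lessons for a target $\theta$.** Fix $g\in[1/\ell,1/4]$.

- If D-GPUCB is the insider, add scouts for $\theta$.
- If GP-UCB is the insider, add $M$ probes with values $(\frac12-g)\xi_k+\rho\theta$, where the $\xi_k$ are new variables. Then add scouts for each $\xi_k$. In this case set $\theta^\circ=\theta$.

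We call all these actions *lessons*. There are at most $2M^2$ per target. No action other than a lesson will involve the variables that lessons introduce.

**The good event.** For a linear form $\xi$, write $\mu_t(\xi)$ and $\sigma_t(\xi)$ for its posterior mean and standard deviation. Let $E$ be the event that, for both learners, (1) holds for all actions and
$$|\xi-\mu_t(\xi)|\le\kappa\,\sigma_t(\xi)\qquad(0\le t\le T) \tag{5}$$
for the following forms:

- the targets and the differences $\theta-\theta^\circ$;
- the variables, values and remainders (defined below) of the lessons;
- the variable $\zeta$ of Appendix C.

There will be at most $T^2$ such forms, so $\Pr(E^c)\le T^{-40}$. Applying (5) at times $0$ and $t$ gives $|\xi|\le\kappa\operatorname{sd}(\xi)$ and $|\mu_t(\xi)|\le2\kappa\operatorname{sd}(\xi)$. By Cauchy–Schwarz, events of probability $O(T^{-40})$ contribute $o(1)$ to any Bayesian regret below.

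Call a target $\theta$ *hidden* if every linear form that the outsider observes at a lesson during its $T$ rounds is uncorrelated with $\theta^\circ$ under the prior.

**Lemma 3.** *On $E\cap\{f^*>3\kappa\}$, the following hold.*

*(a) Each learner plays each lesson $O(1)$ times.*

*(b) Until the insider first plays a lesson, its index at every lesson is at most $b_t/2+O(\ell^{-3/2})$.*

*(c) In every round, either the insider has $\sigma_{t-1}(\theta)\le\rho$ for all targets, or its index at some lesson is at least $(\frac12-g)b_t-O(\ell^{-3/2})$.*

*(d) Each target is hidden, except on an event of probability at most $Me^{-g\beta_1}$.*

*Proof.* (a) A lesson has value at most $\kappa$. After $k$ plays, its posterior standard deviation is at most $k^{-1/2}$, so its index is at most $\kappa+(\kappa+b_T)k^{-1/2}$. This is below $f^*$ once $k$ exceeds a constant. By (2), the lesson is not played again.

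(b) Write the value of a lesson as $\alpha w$ plus a *remainder*. For a scout take $(\alpha,w)=(\frac12,w_k)$. For a probe take $(\alpha,w)=(\frac12-g,\xi_k^\circ)$. The remainder has standard deviation at most $2\rho$.

Consider an unplayed scout under either feedback, or an unplayed probe under total feedback. Then $w$ is uncorrelated with every form observed so far, so its posterior is $N(0,1)$. By (5) and the triangle inequality for standard deviations,
$$U_t=\alpha b_t\pm O(\ell^{-3/2}). \tag{6}$$
Probes exist only when the insider has total feedback. So (6) covers all of the insider's unplayed lessons, which proves (b).

(c) By (6), it suffices to consider a round by which the insider has played every lesson.

With decomposed feedback, playing all scouts for $\xi$ gives $M$ observations of $\rho^2\xi$ with noise variance $1/2$. Hence $\sigma^2(\xi)\le1/(2M\rho^4)\le\rho^2$.

With total feedback, average one observation from each probe and divide by $\rho$. This estimates $\theta$ with variance at most $5/(4M\rho^2)\le\rho^2$.

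(d) If GP-UCB is the outsider, every target is hidden by the choice of $\theta^\circ$. If D-GPUCB is the outsider, it suffices to show that it plays none of the target's probes.

Fix a probe with variable $\xi$, and let $\lambda=\sqrt{\beta_1}$. The process
$$\mathbb E\big[e^{\lambda\xi-\lambda^2/2}\,\big|\,\text{history at time }t\big]=\exp\Big(\lambda\mu_t(\xi)-\tfrac{\lambda^2}2\big(1-\sigma_t^2(\xi)\big)\Big)$$
is a nonnegative martingale with mean one. By the maximal inequality, it stays below $e^{g\lambda^2}$ except with probability $e^{-g\beta_1}$. Suppose that it does. Using $\sigma\le1-(1-\sigma^2)/2$ and $\lambda\le b_t$, we get
$$\mu_{t-1}(\xi)+b_t\sigma_{t-1}(\xi)\le b_t+g\lambda\le(1+g)b_t.$$
The probe's index is therefore at most $(1-g)b_t/2+O(\ell^{-3/2})$. Since $gb_t\ge\ell^{-1/2}$, equation (6) shows that every unplayed scout has a larger index.

So the probe is not played before all its scouts are. After that, $\sigma(\xi)\le\rho$, and the probe's index is at most $\kappa+o(1)<f^*$. It is therefore never played. A union bound over the $M$ probes finishes the proof. ∎

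## C Proof of Theorem 2

**Construction.** Let $A$ be the insider, and set $g=(\log\ell)/\ell$. Let $P=\ell^C$, where the constant $C$ is fixed below. Put
$$n=\begin{cases}\lceil T^{1/(2-a)}\rceil,&a\ge1/2,\\[2pt] \lfloor(T/(P\ell^4))^{1/(1+a)}\rfloor,&a<1/2,\end{cases}\qquad N=\lceil\ell n^a\rceil,\qquad\varepsilon=\sqrt{\frac N{2T}}.$$
For large $T$ we have $nP\le T$ and $\varepsilon\le T^{-\Omega(1)}$. Also $\varepsilon T=\tilde\Omega(T^{\psi(a)})$.

Take targets $\theta_1,\dots,\theta_N$ with their lessons, and one more variable $\zeta$. With $F=b_n^A/2+\ell^{-1/2}$, add actions $z_0,\dots,z_N$ with values
$$f(z_0)=F+\ell\varepsilon\zeta,\qquad f(z_i)=f(z_0)+\varepsilon(\theta_i-4\kappa)\quad(i\ge1).$$

We work on $E$. Then $z_0$ is optimal and $f^*>3\kappa$. Each other $z_i$ has gap in $[3\kappa\varepsilon,5\kappa\varepsilon]$, and every remaining action has gap between $1$ and $O(\sqrt\ell)$. The indices of $z_0,\dots,z_N$ are always $F\pm o(\ell^{-1/2})$. Omitting time subscripts on the posterior, we also have
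$$U_t(z_i)-U_t(z_0)=\varepsilon\big(\mu(\theta_i)-4\kappa\big)+b_t\big(\sigma(z_i)-\sigma(z_0)\big),\qquad|\mu(\theta_i)|\le2\kappa. \tag{7}$$

**Regret of $A$ on lessons.** By Lemma 3(b), $A$ plays no lesson in the first $n$ rounds. By Lemma 3(a), lessons cost $\tilde O(N)=\tilde O(n^a)$ in total. Their cost up to any time $t$ is thus $\tilde O(t^a)$. Padding actions are never played.

**Regret of $A$ on $z_1,\dots,z_N$.** For $n\le t\le T$ we have $b_t-b_n\ge2\log(t/n)/\sqrt{\beta_T}$. Hence $(\frac12-g)b_t\ge F+\ell^{-1/2}$ once $t\ge n\ell^{O(1)}$. From then on, by Lemma 3(c), $A$ plays only lessons until $\sigma(\theta_i)\le\rho$ for every $i$.

There are $O(NM^2)$ lesson plays, and $N\le2\ell n$. We can therefore choose $C$, depending only on $K$ and $c_A$, so that this stage ends by round $nP$. Afterwards (7) is at most $\varepsilon(-2\kappa+\rho b_t)<0$, so no $z_i$ with $i\ge1$ is played. It remains to treat the first $nP$ rounds.

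If $a\ge1/2$, then $\varepsilon=\tilde O(n^{a-1})$. The cost of these actions up to time $t$ is at most $5\kappa\varepsilon\min\{t,nP\}=\tilde O(t^a)$.

If $a<1/2$, we show that they are never played. Until the first such play, $\zeta$ is observed only at $z_0$, so it is independent of the targets under the posterior. Since $\varepsilon^2nP\le\ell^{-3}$, during the first $nP$ rounds
$$\sigma^2(\zeta)\ge(1+2\ell^2\varepsilon^2nP)^{-1}\ge1/4.$$
Thus $\sigma(z_i)-\sigma(z_0)\le\varepsilon^2/(2\sigma(z_0))\le\varepsilon/\ell$, and (7) is negative.

This proves $R_t^A=\tilde O(t^a)$ for all $t\le T$.

**Regret of $B$.** We have $Me^{-g\beta_1}=o(1)$. By Lemma 3(d) and Markov's inequality, at least half of the targets are hidden with probability $1-o(1)$. In that case, some hidden $\theta_i$ has its action $z_i$ played at most $2T/N=\varepsilon^{-2}$ times.

Only those plays observe forms correlated with $\theta_i^\circ$. So the posterior precision in the unit direction $\theta_i^\circ$ never exceeds $1+2\varepsilon^2\cdot\varepsilon^{-2}=3$. By Cauchy–Schwarz, at all times
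$$\sigma^2(\theta_i)\ge\operatorname{Cov}(\theta_i,\theta_i^\circ)^2/3\ge1/4.$$

Suppose that $z_0$ has been played at least $T/2$ times. Then $\sigma(z_0)\le\sqrt{2/T}=2\varepsilon/\sqrt N\le\varepsilon/8$, so
$$\sigma(z_i)-\sigma(z_0)\ge\varepsilon\sigma(\theta_i)-2\sigma(z_0)\ge\varepsilon/4.$$
Now (7) is at least $-6\kappa\varepsilon+25\kappa\varepsilon>0$, and $z_0$ is not played again. At least $\lfloor T/2\rfloor$ rounds therefore cost at least $3\kappa\varepsilon$ each. This gives $R_T^B=\Omega(\varepsilon T)$. ∎

*Proof of Proposition 1.* Use the same actions $z_i$, with D-GPUCB as the insider and
$$n=1,\qquad N=(J-1)\lceil\ell\rceil,\qquad\varepsilon=\sqrt{N/(2T)}.$$
Split the targets into $\lceil\ell\rceil$ groups, each containing one target $\theta_j$ from each component $j<J$. For each group, add a single set of scouts for $\xi=(J-1)^{-1/2}\sum_j\theta_j$, with the new variables owned by component $J$.

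At a scout, D-GPUCB observes each $\rho^2\theta_j/\sqrt{J-1}$ with noise variance $1/J$. So $M$ scouts still give $\sigma(\theta_j)\le\rho$. Let $\theta_j^\circ$ be the unit-variance positive multiple of
$$\sqrt{1-\rho^2}\,\theta_j-\rho(J-1)^{-1/2}v.$$
It is uncorrelated with all scout totals and all other targets. Hence Lemma 3 still holds, and every target is hidden.

There are now $\tilde O(1)$ lessons. As above, D-GPUCB stops playing $z_1,\dots,z_N$ after $\tilde O(1)$ rounds, so its regret is $\tilde O(1)$. The argument for $B$ is unchanged and gives $\Omega(\varepsilon T)=\Omega(\sqrt{JT})$. ∎

## D Proof of Theorem 3

**Construction.** This time $B$ is the insider, and $g=1/4$. Let $c$ be the common exploration factor, and put
$$p=\lceil K\ell/100\rceil,\qquad F=\sqrt{2p/\pi},\qquad r=F/b_1,\qquad h=\frac{r}{1+3r^2/4},\qquad D=\frac{hrF}4.$$
For large $T$ we have $14c\sqrt p\le b_1\le15c\sqrt p$. Hence $1/(19c)\le r\le1/(17c)$ and $F/(2000c^2)\le D\le F$. Choose $K$ large enough, depending on $c$, that $D\ge10c\kappa$. The definitions give
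$$h(b_1+rF/2)=F-D,\qquad h(b_1+rF)=F+D,\qquad b_T-b_1\le c\kappa. \tag{8}$$

Take targets $\theta=(\theta_1,\dots,\theta_p)$ with their lessons, and new variables $\eta=(\eta_1,\dots,\eta_p)$. For each $u\in\{\pm p^{-1/2}\}^p$, add

- one *regular* action, with value $\langle u,\eta\rangle$;
- $T$ *decoys*, with values $h(w_{u,k}+r\langle u,\theta\rangle)$ for $k\le T$, where the $w_{u,k}$ are new variables.

All means are zero and all variances are at most one.

The quantity $\max_u\langle u,\eta\rangle=\|\eta\|_1/\sqrt p$ has mean $F$ and is 1-Lipschitz in $\eta$. By Gaussian concentration and a union bound, with probability $1-O(T^{-40})$ the event $E$ holds and
$$\Big|\max_u\langle u,\eta\rangle-F\Big|\le\kappa,\qquad\Big|\max_u\langle u,\theta\rangle-F\Big|\le\kappa,\qquad\max_{u,k}w_{u,k}\le2\sqrt p.$$
Then every non-regular action has value at most $F/2$, and $|f^*-F|\le\kappa$. In particular, $f^*>3\kappa$ and every non-regular action has gap at least one. By Lemma 3(d), all targets are also hidden, except with probability $pMe^{-\beta_1/4}\le T^{-40}$. We work on the intersection of these events.

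Regular actions involve only the $p$ variables $\eta$. For either learner, the determinant bound from the proof of Lemma 2 gives
$$\sum_{t:\ x_t\text{ regular}}s_t^2\le\tfrac32\,p\log(1+T). \tag{9}$$

**Regret of $A$.** Until $A$ plays a decoy, $\mu(\theta_i^\circ)=0$ for every $i$. Hence $|\mu(\theta_i)|\le4\kappa\rho$, and $|\mu(\langle u,\theta\rangle)|\le4\kappa\rho\sqrt p=o(1)$ for every $u$. By (8), each decoy has index at most
$$h\,b_T\sqrt{1+r^2}+o(1)\le F-D+2c\kappa<f^*.$$
So $A$ never plays a decoy. It never plays a padding action either, and its lessons cost $\ell^{O(1)}$ by Lemma 3(a).

By (2) and (9), the squared gaps of its regular plays sum to at most a deterministic $V=\ell^{O(1)}$. Every nonzero regular gap is at least $\Delta_{\min}=2\min_i|\eta_i|/\sqrt p$. These plays therefore cost at most
$$\min\{V/\Delta_{\min},\sqrt{VT}\}\le V\min\{1/\Delta_{\min},T\}.$$
Since $\Pr(\Delta_{\min}\le y)\le p^{3/2}y$, the right side has expectation at most $V(1+p^{3/2}\ell)$. Thus $R_T^A\le\ell^{O(1)}$.

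**Regret of $B$.** We claim that in every round some action has index at least $F+D/2$. By Lemma 3(c), there are two cases.

In the first, some lesson has index at least $b_1/4-o(1)$. This suffices because $b_1\ge17F$.

In the second, $\sigma(\theta_i)\le\rho$ for every $i$. Let $u$ maximize $\langle u,\theta\rangle$. By (5), $\mu(\langle u,\theta\rangle)\ge F-2\kappa$. One of the $T$ decoys for $u$ is still unplayed. Under the posterior, its variable $w_{u,k}$ is $N(0,1)$ and independent of $\theta$. By (8), its index is at least
$$h\big(b_1+r(F-2\kappa)\big)\ge F+D-2\kappa\ge F+D/2.$$
This proves the claim.

Consequently $U_t(x_t)\ge f^*+\kappa$ in every round, and (2) gives $s_t\ge\kappa/(2b_T)=\Omega(1)$. By (9), at most $\ell^{O(1)}$ of the actions played are regular. Every other round costs at least one, so $R_t^B\ge t-\ell^{O(1)}$ for all $t\le T$. ∎
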